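# Bregman projections for the split feasibility problem with multiple output sets: The optimal rate of CQ-type methods with smooth strongly convex kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the optimal worst-case residual of CQ-type Bregman methods for the consistent split feasibility problem with multiple output sets in Hilbert spaces. These are the methods that learn about each set only through Bregman projections of points in the range of the corresponding operator. Suppose that the operators have norm at most one, the kernels have condition number at most $\kappa$, and a solution lies within distance $R$ of the starting point. Then the optimal mean squared residual after $k$ rounds of projections has order $R^2\min\{1,\ k^{-2}+(\kappa-1)^3\kappa^{-2}k^{-1}\}$. The lower bound holds in $\ell_2$ and covers randomized methods. For each $\kappa$ it uses one kernel, known to the method. Thus a kernel arbitrarily close to the Euclidean one can limit all CQ-type methods to the worst-case order $1/k$. For $\kappa\le5/3$, the matching upper bound is attained by a new algorithm with two levels of inertia.

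*Key words and phrases:* Hilbert spaces; split feasibility problem; Bregman projection; inertial method; lower complexity bound.

*2020 Mathematics Subject Classification:* 47J25; 65K05; 90C25; 90C60.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_0,\dots,\mathcal H_N$, $N\ge1$, nonempty closed convex sets $\mathcal C_j\subseteq\mathcal H_j$, and bounded linear operators $\mathcal F_j:\mathcal H_0\to\mathcal H_j$, with $\mathcal F_0=I$. The split feasibility problem with multiple output sets (SFP-MOS) [18] asks for a point of

$$\Omega:=\{u\in\mathcal H_0\mid \mathcal F_ju\in\mathcal C_j,\ j=0,\dots,N\}.\tag{1.1}$$

The case $N=1$ goes back to Censor and Elfving [7], and its standard solver is the CQ algorithm of Byrne [5].

Ly [14] recently proposed an inertial Halpern-type algorithm for (1.1) in which each space carries its own strongly convex Bregman kernel $g_j$. Up to a constant factor, its search direction is

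$$A(x):=\frac1{N+1}\sum_{j=0}^N\mathcal F_j^*\Big(\nabla g_j(\mathcal F_jx)-\nabla g_j\big(P^{g_j}_{\mathcal C_j}\mathcal F_jx\big)\Big),\tag{1.2}$$

and its progress is measured by the residual

$$\mathrm{TOL}(x):=\frac1{N+1}\sum_{j=0}^N\operatorname{dist}^2(\mathcal F_jx,\mathcal C_j).\tag{1.3}$$

Inertia and a line search are introduced in [14] for the sake of speed, but the convergence theorem there gives no rate. For Euclidean or Mahalanobis kernels, $A$ is the gradient of a smooth convex function, and Nesterov's inertia [17] gives $\mathrm{TOL}=O(k^{-2})$. For other kernels, $A$ need not be a gradient. We ask what the best possible inertia, step sizes and anchoring can then achieve. We allow every *CQ-type method*, that is, every method whose only information about the sets consists of projections of the form $P^{g_j}_{\mathcal C_j}\mathcal F_jw$.

For Bregman split problems in finite dimensions, Dey, Gibali and Reich [11] obtain the order $1/k$ by gradient descent on a proximity function, when that function is convex and smooth. The closest lower bounds known to us concern relatively smooth minimization. Dragomir, Taylor, d'Aspremont and Bolte [12] proved that $1/k$ is optimal there, using kernels that degenerate as $k$ grows. Aguirre and Ostrovskii [1] proved a lower bound of order $1/k$ for the fixed entropy kernel. Such results need an unbounded condition number, since otherwise relative smoothness implies ordinary smoothness and [17] applies.

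A second related subject is acceleration with inexact gradients [9,10]. For a small relative gradient error $\alpha$, an upper bound of order $k^{-2}+\alpha^2/k$ is given in [20]. A lower bound of order $k^{-2+(2/\pi)\arcsin\alpha}$ for linear-span methods is given in [21]. Neither settles our question, in which the projections are exact and their deviation from metric projections comes from a kernel known to the method.

We say that a kernel has *condition number at most* $\kappa$ if, for some $\sigma>0$, it is $\sigma$-strongly convex and has a $\kappa\sigma$-Lipschitz gradient. Put

$$\Theta(k,\kappa):=\min\Big\{1,\ \frac1{k^2}+\frac{(\kappa-1)^3}{\kappa^2k}\Big\}.\tag{1.4}$$

For problems with such kernels, with $\|\mathcal F_j\|\le1$, and with a solution within distance $R$ of the starting point, we prove the following.

1. A deterministic CQ-type method reaches $\mathrm{TOL}\le2^{13}R^2\Theta(k,\kappa)$ with at most $k$ evaluations of (1.2) (Theorem 3.1).

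2. In infinite dimensions, no CQ-type method, even a randomized one, improves this worst-case bound by more than an absolute factor (Theorem 4.1). The hard kernel depends only on $\kappa$. The hard sets depend also on $k$, $R$ and the method.

3. Consequently, as $\kappa\downarrow1$, the accelerated order $k^{-2}$ can be guaranteed for about $(\kappa-1)^{-3}$ rounds and no longer.

Section 2 defines the class of methods and collects three lemmas. Section 3 contains the algorithm and the upper bound. Section 4 constructs the examples and proves the lower bound.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space and $\mathcal C\subseteq\mathcal H$ a nonempty closed convex set. A *kernel* is a strongly convex, Fréchet differentiable function $g:\mathcal H\to\mathbb R$. Its Bregman distance [4] is

$$D_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle,$$

and $P^g_{\mathcal C}x$ denotes the minimizer of $D_g(\cdot,x)$ over $\mathcal C$. A point $p\in\mathcal C$ equals $P^g_{\mathcal C}x$ exactly when

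$$\langle\nabla g(x)-\nabla g(p),y-p\rangle\le0\quad\forall y\in\mathcal C.\tag{2.1}$$

The metric projection is denoted by $P_{\mathcal C}$.

**Definition 2.1.** A *CQ-type method with $k$ rounds* is given the spaces, the operators, the kernels, a starting point $x^0$, and the numbers $R$ and $k$. In each round it selects $w\in\mathcal H_0$ and receives $P^{g_j}_{\mathcal C_j}\mathcal F_jw$ for $j=0,\dots,N$. It then returns a point $\hat x\in\mathcal H_0$. The selected points and $\hat x$ may be arbitrary measurable functions of the earlier answers and, for a randomized method, of a random seed.

All computations with $\mathcal F_j$, $\mathcal F_j^*$, $g_j$ and the conjugates $g_j^*$ are free in this model. One iteration of [14, Algorithm 3.1], including its line search, therefore costs one round.

**Lemma 2.1** (see [3, Theorem 2.1]). *Let $f:\mathcal H\to\mathbb R$ be continuous and convex, and let $L>0$. The following are equivalent:*

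(a) *$\frac L2\|\cdot\|^2-f$ is convex;*

(b) *$f$ is Fréchet differentiable and $\nabla f$ is $L$-Lipschitz;*

(c) *$f$ is Fréchet differentiable and $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$ for all $x,y$.*

**Remark 2.1.** If $h$ is continuous and both functions $\frac L2\|\cdot\|^2\pm h$ are convex, then $h$ has an $L$-Lipschitz gradient. Indeed, this is (c) for $f=\frac L2\|\cdot\|^2+h$ with the constant $2L$.

The function $\psi:=\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex and has the nonexpansive gradient $I-P_{\mathcal C}$. For $r\in\mathcal H$, set

$$\ell_r(y):=\inf_{p\in\mathcal C}\langle r,y-p\rangle-\tfrac12\|r\|^2.$$

This function is either identically $-\infty$ or affine with gradient $r$.

**Lemma 2.2.** (a) *We have $\ell_r(y)\le\psi(y)-\frac12\|\nabla\psi(y)-r\|^2$, with equality when $r=\nabla\psi(y)$.*

(b) *If $\bar r=\sum_i\theta_ir_i$ is a finite convex combination, then $\sum_i\theta_i\ell_{r_i}\le\ell_{\bar r}-\frac12\sum_i\theta_i\|r_i-\bar r\|^2$.*

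**Proof.** For (a), take $p=P_{\mathcal C}y$ in the infimum. This point attains the infimum when $r=y-P_{\mathcal C}y$. For (b), use the concavity of the infimum in $r$ and the identity $\sum_i\theta_i\|r_i\|^2=\|\bar r\|^2+\sum_i\theta_i\|r_i-\bar r\|^2$. ∎

From now on, $B_i:=i(i+1)/2$. The last lemma is the usual updating formula for a weighted variance.

**Lemma 2.3.** *Suppose that $B_iz_i=B_{i-1}z_{i-1}+iu_i$ for $i=1,\dots,m$. Then, for every $w\in\mathcal H$,*

$$\sum_{i=1}^m i\|u_i-z_m\|^2=\sum_{i=1}^m i\|u_i-w\|^2-B_m\|z_m-w\|^2=\sum_{i=2}^m\frac{B_iB_{i-1}}i\|z_i-z_{i-1}\|^2.$$

**Proof.** Expanding the squares gives

$$B_{i-1}\|z_{i-1}-w\|^2+i\|u_i-w\|^2-B_i\|z_i-w\|^2=\frac{B_iB_{i-1}}i\|z_i-z_{i-1}\|^2.$$

Summation proves the second equality, and the choice $w=z_m$ proves the first. ∎

## 3. The algorithm and convergence analysis

We consider problems with the following properties.

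(A1) $\mathcal F_0=I$ and $\|\mathcal F_j\|\le1$ for $j=1,\dots,N$.

(A2) Each kernel $g_j$ has condition number at most $\kappa$.

(A3) There is $u^*\in\Omega$ with $\|u^*-x^0\|\le R$.

Put $\delta:=(\kappa-1)/(\kappa+1)$. Multiplying a kernel by a positive number does not change its projections. In this section we therefore assume that each $g_j$ is $(1-\delta)$-strongly convex with a $(1+\delta)$-Lipschitz gradient. By Remark 2.1, $\nabla g_j-I$ is $\delta$-Lipschitz.

Equip $\prod_j\mathcal H_j$ with the inner product $\frac1{N+1}\sum_j\langle y_j,y_j'\rangle$, and define

$$\mathcal Fx:=(\mathcal F_jx)_j,\qquad\mathcal C:=\prod_j\mathcal C_j,\qquad g(y):=\frac1{N+1}\sum_jg_j(y_j).$$

Then $\|\mathcal F\|\le1$ and $\nabla g=(\nabla g_j)_j$. With $\psi$ as in Section 2, let

$$\phi:=\psi\circ\mathcal F,\qquad p(x):=P^g_{\mathcal C}\mathcal Fx,\qquad r(x):=\nabla g(\mathcal Fx)-\nabla g(p(x)).$$

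Thus $\mathrm{TOL}=2\phi$ and $A=\mathcal F^*r$.

The algorithm is intended for $\kappa\le5/3$, that is, $\delta\le1/4$. Its parameters are as follows, with $1/0:=\infty$.

(C1) $m\ge1$ is an integer with $(m+1)\delta\le1$, and $\mu=16/(m+1)^2$.

(C2) $t_n=\min\{(n+3)/4,\ 1/(8\delta^2)\}$ for $n\ge1$.

These conditions imply $\mu\ge9\delta^2$, $\mu B_m\ge4$ and $t_n\ge t_1=1$.

**Algorithm 3.1.** **Initialization:** Set $y^0=v^0=x^0$.

**Iterative Steps:** For $n=1,2,\dots$, do the following.

**Step 1.** Set $w^n=(1-1/t_n)y^{n-1}+(1/t_n)v^{n-1}$.

**Step 2.** Set $z_0=w^n$ and $a_0=A(z_0)$. For $i=1,\dots,m$, compute

$$u_i=w^n-\frac{\sum_{l=1}^{i-1}la_l+ia_{i-1}}{4+\mu B_i},\qquad z_i=\frac{B_{i-1}z_{i-1}+iu_i}{B_i},\qquad a_i=A(z_i).$$

**Step 3.** Set $y^n=z_m$, $G^n=B_m^{-1}\sum_{i=1}^mia_i$ and $v^n=v^{n-1}-\dfrac{t_n}{2\mu}G^n$.

**Step 4.** Set $x^n=\sum_{l=1}^nt_ly^l\big/\sum_{l=1}^nt_l$.

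One iteration costs $m+1$ rounds. Step 2 is the optimistic form of Nesterov's method [8,22], applied to a regularized problem. Steps 1 and 3 follow the accelerated proximal schemes of [13,15], with weights capped in the spirit of the intermediate method of [9]. The new ingredient is Lemma 3.2, which shows that the errors caused by the kernel do not accumulate in Step 2.

**Lemma 3.1.** *Let $\delta\le1/4$ and $\omega(x):=r(x)-(\mathcal Fx-p(x))$. Then*

$$r(x)=\nabla\psi(\mathcal Fx+\omega(x)),\qquad\|\omega(x)\|\le\delta\|\mathcal Fx-p(x)\|.\tag{3.1}$$

*Moreover, $\omega$ is $3\delta$-Lipschitz and $A$ is $2$-Lipschitz.*

**Proof.** By (2.1), $r(x)$ is an outer normal to $\mathcal C$ at $p(x)$. Hence $p(x)$ is the metric projection of $p(x)+r(x)=\mathcal Fx+\omega(x)$, which gives the equality in (3.1). The inequality follows from

$$\omega(x)=(\nabla g-I)(\mathcal Fx)-(\nabla g-I)(p(x)).$$

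Adding the inequalities (2.1) for $\mathcal Fx$ and $\mathcal Fx'$ gives $(1-\delta)\|p(x)-p(x')\|\le(1+\delta)\|x-x'\|$. So $\omega$ has Lipschitz constant $\delta(1+\kappa)\le3\delta$. By (3.1), $A$ has Lipschitz constant $1+3\delta\le2$. ∎

**Lemma 3.2.** *Let (A1), (A2), (C1), (C2) hold and $\delta\le1/4$. For each $n$ there is an affine function $f_n\le\phi$ with gradient $G^n$ such that*

$$(1-2\delta^2)\phi(y^n)\le f_n(w^n)-\frac{\|G^n\|^2}{4\mu}.\tag{3.2}$$

**Proof.** We omit the index $n$ and write $B=B_m$. Sums run over $i=1,\dots,m$. Put

$$r_i=r(z_i),\quad\omega_i=\omega(z_i),\quad q_i=\mathcal Fz_i+\omega_i,\quad\tilde\omega_i=\frac{B_i\omega_i-B_{i-1}\omega_{i-1}}i,\quad\bar r=\frac1B\sum ir_i.$$

By (3.1), $r_i=\nabla\psi(q_i)$. Lemma 2.2 shows that $f:=\ell_{\bar r}\circ\mathcal F$ is a finite affine minorant of $\phi$. Its gradient is $\mathcal F^*\bar r=G$.

We have $B_iq_i=B_{i-1}q_{i-1}+i(\mathcal Fu_i+\tilde\omega_i)$. Since $\ell_{r_i}$ is affine and $\|a_i-a_{i-1}\|\le\|r_i-r_{i-1}\|$, Lemma 2.2(a) gives

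$$B_i\psi(q_i)\le B_{i-1}\psi(q_{i-1})-\frac{B_{i-1}}2\|a_i-a_{i-1}\|^2+i\,\ell_{r_i}(\mathcal Fu_i+\tilde\omega_i).$$

Summing, we obtain

$$B\psi(q_m)\le\sum i\big(\ell_{r_i}(\mathcal Fw)+\langle r_i,\tilde\omega_i\rangle\big)+\sum\Big(i\langle a_i,u_i-w\rangle-\frac{B_{i-1}}2\|a_i-a_{i-1}\|^2\Big).\tag{3.3}$$

Consider the first sum. Since $\sum i\tilde\omega_i=B\omega_m$,

$$\sum i\langle r_i,\tilde\omega_i\rangle=B\langle\bar r,\omega_m\rangle+\sum i\langle r_i-\bar r,\tilde\omega_i-\omega_m\rangle.$$

Young's inequality and Lemma 2.2(b) therefore yield

$$\sum i\big(\ell_{r_i}(\mathcal Fw)+\langle r_i,\tilde\omega_i\rangle\big)\le Bf(w)+B\langle\bar r,\omega_m\rangle+\frac12\sum i\|\tilde\omega_i-\omega_m\|^2.\tag{3.4}$$

Lemma 2.3 applies both to $(z_i,u_i)$ and to $(\omega_i,\tilde\omega_i)$. By Lemma 3.1, $\|\omega_i-\omega_{i-1}\|^2\le\mu\|z_i-z_{i-1}\|^2$. Hence

$$\sum i\|\tilde\omega_i-\omega_m\|^2\le\mu\sum i\|u_i-w\|^2-\mu B\|y-w\|^2.\tag{3.5}$$

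To treat the second sum in (3.3), define for $i\ge0$

$$\Phi_i(x):=\Big\langle\sum_{l=1}^ila_l,x-w\Big\rangle+\frac{4+\mu B_i}2\|x-w\|^2.$$

The point $u_i$ differs from the minimizer of $\Phi_i$ by $i(a_i-a_{i-1})/(4+\mu B_i)$. Thus $\Phi_i(u_i)\le\min\Phi_i+\frac{i^2}8\|a_i-a_{i-1}\|^2$. We claim that

$$\Phi_i(u_i)-\Phi_{i-1}(u_i)-\frac{B_{i-1}}2\|a_i-a_{i-1}\|^2\le\min\Phi_i-\min\Phi_{i-1}.$$

For $i\ge2$ this follows from $i^2\le4B_{i-1}$. For $i=1$ it follows from $\Phi_0(u_1)=2\|u_1-w\|^2$ and $\|a_1-a_0\|\le2\|u_1-w\|$. Summing the claim and using $\mu B\ge4$, we get

$$\sum\Big(i\langle a_i,u_i-w\rangle+\frac{\mu i}2\|u_i-w\|^2-\frac{B_{i-1}}2\|a_i-a_{i-1}\|^2\Big)\le\min\Phi_m\le-\frac{B\|G\|^2}{4\mu}.\tag{3.6}$$

Together, (3.3)–(3.6) give

$$J:=\psi(q_m)-\langle\bar r,\omega_m\rangle\le f(w)-\frac\mu2\|y-w\|^2-\frac{\|G\|^2}{4\mu}.\tag{3.7}$$

It remains to pass from $J$ to $\phi(y)$. Lemma 2.2(a), applied to $\bar r$ and $q_m$, reads

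$$\tfrac12\|r_m-\bar r\|^2\le J-f(w)-\langle G,y-w\rangle.\tag{3.8}$$

Since $\mathcal Fy-p(y)=r_m-\omega_m$ and $\psi(q_m)=\frac12\|r_m\|^2$, we have

$$\tfrac12\|\mathcal Fy-p(y)\|^2=J+\langle\bar r-r_m,\omega_m\rangle+\tfrac12\|\omega_m\|^2\le J+\tfrac12\|r_m-\bar r\|^2+\|\omega_m\|^2.$$

Now (3.1), (3.8) and (3.7) imply

$$\frac{1-2\delta^2}2\|\mathcal Fy-p(y)\|^2\le f(w)-\mu\|y-w\|^2-\langle G,y-w\rangle-\frac{\|G\|^2}{2\mu}\le f(w)-\frac{\|G\|^2}{4\mu}.$$

As $p(y)\in\mathcal C$, this proves (3.2). ∎

**Theorem 3.1.** *For every $k\ge1$ and $\kappa\ge1$, there is a deterministic CQ-type method with at most $k$ rounds whose output satisfies*

$$\mathrm{TOL}(\hat x)\le2^{13}R^2\,\Theta(k,\kappa)$$

*on every problem satisfying* (A1)–(A3). *If $\kappa\le5/3$ and $k\ge2$, one can take $\hat x=x^K$ from Algorithm 3.1, where*

$$m+1=\min\{k,\lfloor1/\delta\rfloor\},\qquad K=\lfloor k/(m+1)\rfloor.$$

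**Proof.** Since $\mathrm{TOL}(x^0)\le R^2$, the output $x^0$ suffices whenever $\Theta(k,\kappa)=1$. This includes $k=1$, so let $k\ge2$.

*Case 1: $\kappa\le5/3$.* By Step 1 and the affinity of $f_n$,

$$t_n^2f_n(w^n)=(t_n^2-t_n)f_n(y^{n-1})+t_nf_n(u^*)+t_n\langle G^n,v^{n-1}-u^*\rangle.$$

By Step 3,

$$t_n\langle G^n,v^{n-1}-u^*\rangle-\frac{t_n^2}{4\mu}\|G^n\|^2=\mu\|v^{n-1}-u^*\|^2-\mu\|v^n-u^*\|^2.$$

Multiply (3.2) by $t_n^2$, and use $f_n\le\phi$, $\phi(u^*)=0$ and $2\delta^2t_n\le1/4$. This gives

$$\Big(t_n^2-\frac{t_n}4\Big)\phi(y^n)+\mu\|v^n-u^*\|^2\le(t_n^2-t_n)\phi(y^{n-1})+\mu\|v^{n-1}-u^*\|^2.\tag{3.9}$$

Because $1\le t_{n+1}\le t_n+1/4$, we have $t_{n+1}^2-t_{n+1}\le t_n^2-t_n/2$. Summing (3.9) and recalling that $t_1=1$, we obtain $\sum_{n=1}^Kt_n\phi(y^n)\le4\mu R^2$.

For $n\le K$ we have $t_n\ge\frac nK\min\{K/4,1/(8\delta^2)\}$. The convexity of $\phi$ now yields

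$$\mathrm{TOL}(x^K)\le\frac{8\mu R^2}{\sum_{n=1}^Kt_n}\le\frac{2^{10}R^2}{(m+1)^2}\max\Big\{\frac1{K^2},\frac{2\delta^2}K\Big\}.\tag{3.10}$$

Note that $(m+1)K\ge k/2$. If $K=1$, the first entry of the maximum is the larger one. If $K\ge2$, then $m+1=\lfloor1/\delta\rfloor\ge1/(2\delta)$. In either case,

$$\mathrm{TOL}(x^K)\le2^{13}R^2\max\{k^{-2},\delta^3/k\}\le2^{13}R^2\Theta(k,\kappa).$$

*Case 2: $\kappa>5/3$.* Use the iteration $x^{i+1}=x^i-A(x^i)/(1+\delta)$. By (2.1), Lemma 2.1(c) and strong convexity,

$$\langle A(x),x-u^*\rangle\ge\langle r(x),\mathcal Fx-p(x)\rangle\ge\max\Big\{\frac{\|A(x)\|^2}{1+\delta},\ (1-\delta)\mathrm{TOL}(x)\Big\}.$$

Hence $\|x^{i+1}-u^*\|^2\le\|x^i-u^*\|^2-\mathrm{TOL}(x^i)/\kappa$. The average $\hat x$ of $x^0,\dots,x^{k-1}$ therefore satisfies $\mathrm{TOL}(\hat x)\le\kappa R^2/k$. Since $\kappa\le16(\kappa-1)^3/\kappa^2$, this is enough when $\Theta(k,\kappa)<1$. ∎

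**Remark 3.1.** With a bounded $m$, estimate (3.10) gives only the order $k^{-2}+\delta^2/k$, which has the same form as the bound for relative gradient errors in [20]. The third power of $\delta$ is gained by letting Step 2 run for about $1/\delta$ rounds.

## 4. Worst-case examples

We now show that Theorem 3.1 is sharp. We first construct a kernel, and then sets whose Bregman projections disclose one coordinate at a time. Until the proof of Theorem 4.1, $\delta$ is a fixed number in $[0,1/4]$.

**Example 4.1 (the kernel).** Let

$$\mathcal H_0=\ell_2(\{1,2,3,\dots\}),\qquad\mathcal H_1=\mathcal H_0\times\ell_2(\{0,2,4,\dots\})\times\mathbb R,\qquad\mathcal F_1x=(x,0,0).$$

Points of $\mathcal H_1$ are written $y=(z,e,\tau)$. For $z\in\mathcal H_0$, put $z_0:=1$ and define, for even $d\ge0$,

$$S_d(z):=1+z_d^2+z_{d+2}^2+z_{d+4}^2+\cdots,\qquad V_d(z):=\frac{z_d}{\sqrt{S_d(z)S_{d+2}(z)}}.\tag{4.1}$$

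Write $V=(V_0,V_2,\dots)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/9]$ and $0$ on $[1/5,\infty)$. Set

$$h_0(z,e,\tau):=\chi\big(\|e\|^2+(\tau-1)^2\big)\langle V(z),e\rangle,\qquad h(y):=\sum_{l\in\mathbb Z}9^lh_0(3^{-l}y).$$

The $l$th term is supported in the slab $3^l/2<\tau<3^{l+1}/2$, so the supports are disjoint.

**Lemma 4.1.** *The map $V$ is $2$-Lipschitz and satisfies $\|V\|\le1$. There is an absolute constant $L_0\ge25$ such that $h$ has an $L_0$-Lipschitz gradient. This gradient vanishes where $\tau=0$.*

**Proof.** The identity $V_d^2=1/S_{d+2}-1/S_d$ gives $\|V\|\le1$.

Let primes denote derivatives along a line in $\mathcal H_0$ with direction $\zeta$, where $\|\zeta\|\le1$ and $\zeta_0:=0$. Then $|S_d'|\le2\sqrt{S_d-1}\le S_d$ and $0\le S_d''\le2$. So $(\log S_d)'\in[-1,1]$ and $(\log S_d)''\in[-1,2]$. For $W_d:=(S_dS_{d+2})^{-1/2}\le1$, it follows that $|W_d'|\le W_d$ and $|W_d''|\le2W_d$. Hence

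$$|V_d'|\le|\zeta_d|+|V_d|,\qquad|V_d''|\le2|\zeta_d|+2|V_d|.$$

Since $|V_d|\le|z_d|$, these bounds are dominated by a fixed square summable sequence on each bounded segment. Thus $V$ is twice continuously differentiable along lines, with $\|V'\|\le2$ and $\|V''\|\le4$.

On the support of $h_0$ we have $\|e\|\le1/2$ and $|\tau-1|\le1/2$. By the product rule, the second derivative of $h_0$ along any line with unit direction is bounded in absolute value by an absolute constant $L_0$, which we take to be at least $25$. The same bound holds for each term of $h$ and, by disjointness of the supports, for each finite partial sum. Passing to the pointwise limit, we see that $\frac{L_0}2\|\cdot\|^2\pm h$ are convex.

Finally, $|h|\le2\tau^2$. These two convex functions are therefore locally bounded, hence continuous, and Remark 2.1 applies. The same estimate gives $\nabla h=0$ where $\tau=0$. ∎

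With $\eta:=\delta/L_0\le1/100$, our kernel is

$$g:=\tfrac12\|\cdot\|^2-\eta h.\tag{4.2}$$

It is $(1-\delta)$-strongly convex with a $(1+\delta)$-Lipschitz gradient. It also satisfies $g(3y)=9g(y)$ and $\nabla g(\mathcal F_1x)=\mathcal F_1x$. On the open set $U:=\{\|e\|^2+(\tau-1)^2<1/9\}$ we have $h=\langle V(z),e\rangle$.

**Example 4.2 (the sets).** Let $k\ge1$ and $n:=2k$. We use two choices of parameters, the first of them only when $\delta>0$:

(P1) $b=\eta/8$, $M=\lceil1/b\rceil$, $c=b^2/M$;

(P2) $b=0$, $M=n+1$, $c=1/(10M)$.

In both cases $b\le\eta/8\le1/800$ and $cM\le1/10$. Under (P1), $c\ge b^3/2$. For $1\le t\le n$, put

$$\alpha_t:=\begin{cases}b^2,&\text{if }M\text{ divides }t,\\ \sqrt{c/2},&\text{otherwise,}\end{cases}\qquad\qquad\rho:=\Big(80\sum_{t=1}^n\alpha_t^{-1}\Big)^{-1}.$$

Then $0<\alpha_t<1/4$ and $\rho\le\alpha_t/80$.

Let $0=d_0<d_1<\dots<d_n$ be integers such that $d_t$ is even exactly when $M$ divides $t$. These indices will be hidden from the method. We abbreviate

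$$\xi_t:=z_{d_t},\qquad\varepsilon_i:=e_{d_{iM}},\qquad L(z):=1+2\rho\sum_{t=1}^n\xi_t.$$

For $1\le m\le n$, let $\mathcal K_m$ be the finite-dimensional polyhedron of all $(z,e,\tau)$ such that:

- $z$ is supported on $\{d_1,\dots,d_m\}$, and $0\le\xi_t\le2/\alpha_t$ for $1\le t\le m$;
- $e$ is supported on $\{d_{iM}\mid0\le iM\le m\}$;
- the following inequalities hold:

$$\tau\ge L(z)-\alpha_t\xi_t-c\nu+b\varepsilon_i\qquad(t=iM+\nu\le m,\ \ i\ge0,\ \ 1\le\nu\le M),\tag{4.3}$$

$$\tau\ge L(z)-b^2\xi_{iM}+b\varepsilon_i\qquad(i\ge1,\ \ iM\le m).\tag{4.4}$$

The inequalities with a given $i$ form *block $i$*. The set $\mathcal K_m$ does not depend on $d_{m+1},\dots,d_n$, and $1\le L(z)\le1.05$ on it.

Let $u\in\mathcal H_0$ have the coordinates $u_{d_t}=2/\alpha_t$, $1\le t\le n$, and no other nonzero ones. Then $\mathcal F_1u\in\mathcal K_n$. The number $\|u\|^2=4\sum_t\alpha_t^{-2}$ is independent of the indices, and

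$$\|u\|^2\le\frac{8n}c+\frac{4n}{Mb^4}\le\frac{40k}{b^3}\ \text{ under (P1)},\qquad\|u\|^2=\frac{8n}c\le480k^2\ \text{ under (P2)}.\tag{4.5}$$

Within one block, (4.3) is the classical descending family of affine functions of Nemirovski and Yudin [16], in which each function conceals the later ones. The kernel makes it possible to start every block from the same height. It pulls $e$ towards $\eta V(z)$, and this keeps some block that is already known above all the unknown ones. The next lemma makes this precise. It is a robust zero-chain property in the spirit of [6].

**Lemma 4.2.** *Let $1\le m\le n$, and let $x\in\mathcal H_0$ satisfy $x_{d_t}\le\rho$ for $m\le t\le n$. Then*

$$P^g_{\mathcal K_n}\mathcal F_1x=P^g_{\mathcal K_m}\mathcal F_1x.$$

**Proof.** The function

$$Q(z,e,\tau):=\tfrac12\|z-x\|^2+\tfrac12\|e\|^2+\tfrac12\tau^2-\eta\langle V(z),e\rangle$$

is smooth and coercive on every finite-dimensional coordinate subspace. Let $p=(z,e,\tau)$ minimize it over $\mathcal K_m$. The constraints are affine, so Karush–Kuhn–Tucker multipliers exist. We will show that $p$ is both of the projections.

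Write $m=i_0M+\nu_0$ with $0\le\nu_0<M$. For $0\le i\le i_0$, let $\Lambda_i\ge0$ be the sum of the multipliers of block $i$, and let $v_i:=V_{d_{iM}}(z)$. Stationarity in $\tau$ and in $\varepsilon_i$ gives

$$\tau=\sum_{i=0}^{i_0}\Lambda_i,\qquad\varepsilon_i=\eta v_i-b\Lambda_i.\tag{4.6}$$

*Step 1: $p\in U$.* If $\tau>0$, one of the inequalities (4.3), (4.4) is active, so $\tau\le1.05+b\eta$. In any case,

$$0\le\tau\le1.1,\qquad\|e\|\le\eta+b\tau\le2\eta.\tag{4.7}$$

Next we show that $\alpha_m\xi_m\le c$. We may assume $\xi_m>0$. Let $\partial$ be the partial derivative of $\langle V(z),e\rangle$ with respect to $\xi_m$. The inequalities containing the term $-\alpha_m\xi_m$ have total multiplier at most $\tau$. Stationarity in $\xi_m$ therefore yields

$$\xi_m\le x_{d_m}+\alpha_m\tau+\eta|\partial|\le2\alpha_m+\eta|\partial|.$$

If $\nu_0\ge1$, then $d_m$ is odd, $\partial=0$, and $\alpha_m\xi_m\le2\alpha_m^2=c$. If $\nu_0=0$, then (P1) holds and $\eta|\partial|\le2\eta\|e\|\le256b^2$. In that case $\alpha_m\xi_m\le258b^4\le b^3/2\le c$.

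Apply (4.3) with $t=m$ if $\nu_0\ge1$, and (4.4) with $i=i_0$ if $\nu_0=0$. We obtain

$$\tau\ge L(z)-c(\nu_0+1)+b\varepsilon_{i_0}.\tag{4.8}$$

In particular, $\tau\ge1-cM-2b\eta\ge0.8$. Together with (4.7), this gives $p\in U$.

*Step 2: under* (P1), *$\tau\ge L(z)$.* Put $s_i:=\xi_{iM}$ for $0\le i\le i_0$, so that $s_0=1$, and put $s_{i_0+1}:=0$. Suppose that $\tau<L(z)$.

By (4.6), $b\varepsilon_i=b^2(8v_i-\Lambda_i)$. Also $cM=b^2$. Inequality (4.3) with $\nu=M$ for $i<i_0$, and (4.8) for $i=i_0$, give

$$8v_i<s_{i+1}+1+\Lambda_i\qquad(0\le i\le i_0).\tag{4.9}$$

Inequality (4.4) gives

$$8v_i<s_i+\Lambda_i\qquad(1\le i\le i_0).\tag{4.10}$$

Let $T_i:=1+\sum_{i'\ge i}s_{i'}^2$. All other even coordinates of $z$ vanish, so $v_i=s_i/\sqrt{T_iT_{i+1}}$. Let $l$ be the largest index with $T_l\ge2$, which exists because $s_0=1$. Then $T_{l+1}<2$ and $s_{l+1}<1$. There are two possibilities.

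*Case 1: $s_l\ge1$.* Here $v_l^2\ge s_l^2/(2(2+s_l^2))\ge1/6$. Then (4.9), (4.6) and (4.7) give $8/\sqrt6<3.1$, which is false.

*Case 2: $s_l<1$.* Here $l\ge1$ and $T_l<3$, so $v_i\ge s_i/\sqrt6$ for $l\le i\le i_0$. By (4.10), $\Lambda_i\ge2s_i$ for these $i$. Hence

$$\tau\ge2\sum_{i\ge l}s_i\ge2\sqrt{T_l-1}\ge2,$$

which contradicts (4.7).

*Step 3: $p\in\mathcal K_n$.* The inequalities of block $i_0$ that are absent from $\mathcal K_m$ have $\nu\ge\nu_0+1$, and they follow from (4.8). Blocks $i>i_0$ occur only under (P1). For them $\varepsilon_i=0$, so their inequalities follow from Step 2.

*Step 4: optimality on $\mathcal K_n$.* Keep the old multipliers, and give the multiplier zero to the new inequalities (4.3), (4.4). The conditions for the old variables are unchanged. For a new variable $\varepsilon_i$, the derivative of the Lagrangian is $\varepsilon_i-\eta V_{d_{iM}}(z)=0$.

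Consider a new variable $\xi_t$, $t>m$. Since $d_t$ is not in the support of $e$, the function $\langle V(z),e\rangle$ is even in $\xi_t$. Its derivative at $\xi_t=0$ therefore vanishes. The derivative of the Lagrangian is then

$$-x_{d_t}+2\rho\tau\ge-\rho+1.6\rho>0,$$

and this is balanced by a nonnegative multiplier for the active constraint $\xi_t\ge0$.

Thus $\langle\nabla Q(p),y-p\rangle\ge0$ for all $y\in\mathcal K_n$, as well as for all $y\in\mathcal K_m$. Since $p\in U$, we have $\nabla Q(p)=\nabla g(p)-\nabla g(\mathcal F_1x)$. The assertion follows from (2.1). ∎

**Lemma 4.3.** *Consider a possibly randomized method that makes $k$ adaptive evaluations of $w\mapsto P^g_{\mathcal K_n}\mathcal F_1w$ and returns $x'\in\mathcal H_0$. The indices $d_1,\dots,d_n$ can be fixed so that, with probability at least $1/2$,*

$$x'_{d_t}\le\rho\qquad(k<t\le2k).\tag{4.11}$$

**Proof.** We construct nonrandom indices and a simulated run together. Let $w^1$ be the first query. Suppose that $d_1,\dots,d_{m-1}$ and the random points $w^i$, $i\le\min\{m,k+1\}$, have been defined.

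The coordinates of an element of $\ell_2$ tend to zero. By dominated convergence, there is $d_m>d_{m-1}$ of the required parity such that

$$\mathbb P\big(w^i_{d_m}>\rho\text{ for some }i\le\min\{m,k+1\}\big)\le\frac1{2n}.$$

The set $\mathcal K_m$ is now determined. If $m\le k$, answer the query $w^m$ with $P^g_{\mathcal K_m}\mathcal F_1w^m$. Let $w^{m+1}$ be the next query, or the output if $m=k$. Continue until $m=n$.

With probability at least $1/2$, none of the $n$ exceptional events occurs. In that case Lemma 4.2 shows that each simulated answer is the correct answer for $\mathcal K_n$. The true run then coincides with the simulated one, and $x'=w^{k+1}$ satisfies (4.11). ∎

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For every $\kappa\ge1$ and $N\ge1$, there are separable infinite-dimensional Hilbert spaces, linear isometries $\mathcal F_j$ and kernels $g_j$ satisfying* (A1) *and* (A2) *for which the following holds.*

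*For every $k\ge1$, every $R>0$ and every possibly randomized CQ-type method with $k$ rounds and $x^0=0$, there are closed convex sets satisfying* (A3) *such that*

$$\mathrm{TOL}(\hat x)\ge c_0R^2\,\Theta(k,\kappa)$$

*with probability at least $1/2$. One can take $\mathcal C_0=\mathcal H_0$ and all output sets equal to one finite-dimensional polyhedron.*

**Proof.** Let $g$ be the kernel (4.2) for $\delta:=\min\{\frac{\kappa-1}{\kappa+1},\frac14\}$. Define

$$\beta:=\max\{1,\sqrt{3\kappa/5}\},\qquad\Gamma(z,e,\tau):=(\beta z,e,\tau),\qquad g_1:=g\circ\Gamma.$$

The condition number of $g_1$ is at most $\beta^2(1+\delta)/(1-\delta)=\kappa$. Take $g_0=\frac12\|\cdot\|^2$ and $\mathcal C_0=\mathcal H_0$, and let outputs $2,\dots,N$ be copies of output $1$.

Fix one of the choices (P1), (P2). Let $\lambda$ be the integer power of $3$ with $R/3<\lambda\|u\|/\beta\le R$, and set $\mathcal C_1:=\lambda\Gamma^{-1}\mathcal K_n$. Then (A3) holds with $u^*=\lambda u/\beta$. Since $g(\lambda y)=\lambda^2g(y)$,

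$$P^{g_1}_{\mathcal C_1}\mathcal F_1w=\lambda\Gamma^{-1}P^g_{\mathcal K_n}\mathcal F_1(\beta w/\lambda).$$

The number $\lambda$ does not depend on the hidden indices, so Lemma 4.3 applies to the rescaled method with output $x':=\beta\hat x/\lambda$. Choose the indices accordingly, and suppose that (4.11) holds.

Let $(z,e,\tau)\in\mathcal K_n$ satisfy $\|e\|^2+\tau^2<1/4$. By (4.3), for $1\le t\le n$,

$$\alpha_t\xi_t\ge1-cM-\frac b2-\frac12>\frac13,$$

so $\xi_t>4/3$. Hence $\xi_t-x'_{d_t}\ge1$ for the $k$ indices in (4.11), and $\|z-x'\|^2\ge k$. It follows that

$$\operatorname{dist}^2(\mathcal F_1\hat x,\mathcal C_1)=\lambda^2\min_{(z,e,\tau)\in\mathcal K_n}\Big\{\frac{\|z-x'\|^2}{\beta^2}+\|e\|^2+\tau^2\Big\}\ge\lambda^2\min\Big\{\frac14,\frac k{\beta^2}\Big\}.$$

Since $N/(N+1)\ge1/2$ and $\lambda>\beta R/(3\|u\|)$, we conclude that

$$\mathrm{TOL}(\hat x)\ge\frac{R^2\min\{\beta^2,k\}}{72\|u\|^2}.\tag{4.12}$$

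Under (P2), inequalities (4.5) and (4.12) give $\mathrm{TOL}(\hat x)\ge R^2/(34560k^2)$. This settles the case $\kappa=1$.

Under (P1), they give

$$\mathrm{TOL}(\hat x)\ge\frac{R^2}{2880(8L_0)^3}\,\delta^3\min\Big\{1,\frac{\beta^2}k\Big\}.$$

Write $\vartheta:=(\kappa-1)^3/\kappa^2$. If $\kappa\le5/3$, then $\beta=1$ and $\vartheta\le8\kappa\delta^3\le14\delta^3$. If $\kappa>5/3$, then $\delta=1/4$ and $\vartheta\le\kappa=5\beta^2/3$. In both cases, the last bound is at least an absolute positive multiple of $R^2\min\{1,\vartheta/k\}$.

Finally, $\Theta(k,\kappa)\le2\max\{k^{-2},\min\{1,\vartheta/k\}\}$. Selecting whichever of (P1) and (P2) gives the larger bound completes the proof. ∎

**Remark 4.1.**

1. The kernels in Theorem 4.1 are strongly convex with globally Lipschitz gradients, so they satisfy the standing assumptions of [14]. For each $\kappa>1$, Algorithm 3.1 of [14] therefore admits no estimate $\mathrm{TOL}(x^k)\le R^2\cdot o(1/k)$ that is uniform over the sets. This remains true after adding inertial terms or changing the anchoring, the line search or the input kernel, as long as the method stays of CQ type.

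2. The theorem concerns the worst kernel with a given condition number. Particular kernels can be better. For Mahalanobis kernels, Nesterov's method gives $O(\kappa R^2/k^2)$.

3. The restriction to CQ-type methods is essential. The accelerated Bregman schemes of [2,19] can be applied to the minimization of $\frac12\|\mathcal Fx-y\|^2$ over $\mathcal H_0\times\mathcal C$. For fixed $\kappa$ they have order $k^{-2}$, but they project points outside the ranges of the operators.

## 5. Conclusion

For consistent problems with operators of norm at most one and kernels of condition number at most $\kappa$, the optimal worst-case residual of CQ-type methods in Hilbert spaces is $R^2\Theta(k,\kappa)$, up to absolute constants. For $\kappa$ close to one, Algorithm 3.1 keeps the Euclidean order $k^{-2}$ for about $(\kappa-1)^{-3}$ rounds. Beyond that point, the kernel (4.2) holds every CQ-type method to the order $(\kappa-1)^3/k$. A faster dimension-free guarantee requires further assumptions on the data or more information about the sets.

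## References

[1] **Aguirre, J.M., Ostrovskii, D.M.,** *Entropy-smooth convex optimization cannot be accelerated,* arXiv:2607.27476 (2026).

[2] **Auslender, A., Teboulle, M.,** *Interior gradient and proximal methods for convex and conic optimization,* SIAM J. Optim. 16: 697–725 (2006).

[3] **Bauschke, H.H., Combettes, P.L.,** *The Baillon–Haddad theorem revisited,* J. Convex Anal. 17: 781–787 (2010).

[4] **Bregman, L.M.,** *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,* USSR Comput. Math. Math. Phys. 7: 200–217 (1967).

[5] **Byrne, C.,** *Iterative oblique projection onto convex sets and the split feasibility problem,* Inverse Probl. 18: 441–453 (2002).

[6] **Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.,** *Lower bounds for finding stationary points I,* Math. Program. 184: 71–120 (2020).

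[7] **Censor, Y., Elfving, T.,** *A multiprojection algorithm using Bregman projections in a product space,* Numer. Algorithms 8: 221–239 (1994).

[8] **Cutkosky, A.,** *Anytime online-to-batch, optimism and acceleration,* Proc. 36th International Conference on Machine Learning (2019).

[9] **Devolder, O., Glineur, F., Nesterov, Yu.,** *Intermediate gradient methods for smooth convex problems with inexact oracle,* CORE Discussion Paper 2013/17 (2013).

[10] **Devolder, O., Glineur, F., Nesterov, Yu.,** *First-order methods of smooth convex optimization with inexact oracle,* Math. Program. 146: 37–75 (2014).

[11] **Dey, S., Gibali, A., Reich, S.,** *A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems,* arXiv:2611.28431 (2026).

[12] **Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.,** *Optimal complexity and certification of Bregman first-order methods,* Math. Program. 194: 41–83 (2022).

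[13] **Güler, O.,** *New proximal point algorithms for convex minimization,* SIAM J. Optim. 2: 649–664 (1992).

[14] **Ly, L.X.,** *A Bregman projection for split feasibility problem with multiple output sets: A self-adaptive inertial extragradient-type algorithm,* J. Math. Math. Sci.: 75–96 (2026).

[15] **Monteiro, R.D.C., Svaiter, B.F.,** *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,* SIAM J. Optim. 23: 1092–1125 (2013).

[16] **Nemirovski, A.S., Yudin, D.B.,** Problem Complexity and Method Efficiency in Optimization, New York: Wiley (1983).

[17] **Nesterov, Yu.,** *A method of solving a convex programming problem with convergence rate $O(1/k^2)$,* Soviet Math. Dokl. 27: 372–376 (1983).

[18] **Reich, S., Truong, M.T., Mai, T.N.H.,** *The split feasibility problem with multiple output sets in Hilbert spaces,* Optim. Lett. 14: 2335–2353 (2020).

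[19] **Tseng, P.,** *On accelerated proximal gradient methods for convex-concave optimization,* manuscript, University of Washington (2008).

[20] **Tyurin, A., Pham, Q., Khrulkov, V., Oseledets, I.,** *LongTails: Automated research in optimization,* arXiv:2611.13872 (2026).

[21] **Vasin, A., Gasnikov, A.,** *Applying potential theory to lower bounds for gradient methods with a relative error oracle,* arXiv:2611.38643 (2026).

[22] **Wang, J.-K., Abernethy, J.,** *Acceleration through optimistic no-regret dynamics,* Advances in Neural Information Processing Systems 31 (2018).
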